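# Extremal action functionals for Langevin dynamics in rough potentials

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The Langevin equation $\dot X=-\nabla V(X)+\sqrt{2c}\,\dot W$ is used to sample from $e^{-V/c}dx$ and, for small $c$, to search for the minima of $V$. As $c\to0$, it follows a prescribed path $\gamma$ with probability roughly $e^{-J(\gamma)/c}$, where $J(\gamma)=\frac14\int|\dot\gamma+\nabla V(\gamma)|^2dt$ is the Freidlin–Wentzell action [2].

Often $V$ is only the envelope of a rippled potential $V^\varepsilon$, whose values are close to those of $V$ while its gradient is not. Bobrin [1] showed that, for fixed $c$ and initial data with converging entropies, uniform convergence of $V^\varepsilon$ suffices for convergence in law. He also asked how far the noise can be reduced. We take ripples of the same order as the noise and ask a different question. *If all we know about the ripples is that their height is at most $\lambda c$, how much more likely, and how much less likely, can they make a given path?*

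We show that the cost of a path lies between two explicit actions $J^-$ and $J^+$. They are obtained by choosing, at each instant, the most or the least favourable mobility matrix with spectrum in $[\cosh^{-2}(\lambda/2),1]$. Both bounds are optimal for paths that do not retrace themselves. The ripples are only assumed to be smooth and independent of time. As a consequence, we find the optimal long-time exponents in the two-sided Gaussian bounds for Brownian motion with constant drift in a bounded potential.

For periodic ripples, the effective mobility goes back to Lifson and Jackson [3]. Large deviation principles in that setting were proved by Freidlin and Sowers [4] and, with locally periodic coefficients, by Dupuis and Spiliopoulos [5]. Their action is quadratic when the period is much smaller than $c$, and is given by a variational problem when the period is of order $c$. For stationary random media see [6].

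Without such structure, the closest results are heat kernel bounds of Aronson's type [7]. Davies [8] found the sharp constant in the upper bound without drift. Norris and Stroock [9] and Norris [10] treated drifts, with exact asymptotics for periodic coefficients in [10]. To our knowledge, the optimal exponents for arbitrary ripples under a nonzero force had not been determined. Our result says that no arrangement of ripples, on any combination of scales, does better or worse than fine parallel layers.

## 2. Main result

Let $V\colon\mathbb R^d\to\mathbb R$ be smooth, with $V(x)\ge-C(1+|x|)$, and put $F=-\nabla V$. Fix $T>0$ and $\lambda\in[0,\infty)$, and set
$$\kappa=\cosh^{-2}(\lambda/2).$$
The parameter $\varepsilon$ runs through a sequence along which $c=c_\varepsilon\to0$ and $x_\varepsilon\to x_0$. A sequence of smooth potentials $V^\varepsilon$ is *admissible* if
$$\operatorname{osc}(V^\varepsilon-V)\le\lambda c,\tag{2.1}$$
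where $\operatorname{osc}=\sup-\inf$. Let $X^\varepsilon$ solve
$$\dot X=-\nabla V^\varepsilon(X)+\sqrt{2c}\,\dot W,\qquad X_0=x_\varepsilon .$$
The measure $e^{-V^\varepsilon/c}dx$ has at most exponential volume growth, so there is no explosion [16, Chapter 11]. We regard $X^\varepsilon$ as a random element of $C([0,T];\mathbb R^d)$, with the uniform norm $\|\cdot\|$.

Let $\mathcal K$ be the set of symmetric matrices with spectrum in $[\kappa,1]$. Define
$$L_K(F,v)=\tfrac14(v-KF)\cdot K^{-1}(v-KF),\qquad L^-=\min_{K\in\mathcal K}L_K,\qquad L^+=\max_{K\in\mathcal K}L_K .$$
Write $H^1_{x_0}$ for the set of $H^1$ paths starting at $x_0$. On this set let
$$J^\pm(\gamma)=\int_0^TL^\pm(F(\gamma_t),\dot\gamma_t)\,dt,$$
and let $J^\pm=+\infty$ elsewhere. All large deviation principles below have speed $1/c$.

**Theorem 2.1.** *(a) For every admissible sequence, every open set $O$ and every closed set $Z$ of paths,*
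$$\varliminf_\varepsilon c\log\mathbb P(X^\varepsilon\in O)\ge-\inf_OJ^+,\qquad \varlimsup_\varepsilon c\log\mathbb P(X^\varepsilon\in Z)\le-\inf_ZJ^- .$$

*(b) Let $\gamma\in H^1_{x_0}$ be injective outside a null set of times. Consider all admissible sequences for which $X^\varepsilon$ satisfies a large deviation principle. The values of their rate functions at $\gamma$ form an interval with infimum $J^-(\gamma)$ and supremum $J^+(\gamma)$.*

*(c) Let $d\ge2$, and let $\overline{\mathbb P}^\varepsilon(E)$ be the supremum of $\mathbb P(X^\varepsilon\in E)$ over all smooth potentials satisfying (2.1). Then $\overline{\mathbb P}^\varepsilon$ satisfies both large deviation bounds with rate function $J^-$.*

An admissible sequence need not satisfy a large deviation principle, since it may alternate between different ripples. Injectivity enters (b) because the ripples cannot be changed between two visits to the same place.

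Both Lagrangians are explicit. With $A=|v|^2+\kappa|F|^2$, $B=v\cdot F$ and $D=\sqrt{A^2-4\kappa B^2}$,
$$L^+=\frac{(1+\kappa)A+(1-\kappa)D}{8\kappa}-\frac B2,\tag{2.2}$$
$$L^-=\begin{cases}\dfrac{(1+\kappa)A-(1-\kappa)D}{8\kappa}-\dfrac B2&\text{if }A\ge(1+\kappa)|B|,\\[2mm] \max(-B,0)&\text{otherwise.}\end{cases}\tag{2.3}$$
Since $1-\kappa\sim\lambda^2/4$, small ripples act only at second order. In comparison, the Holley–Stroock perturbation argument [11] loses a factor $e^{-\lambda}$.

**Corollary 2.2.** *For an admissible sequence, the laws of $X^\varepsilon$ are tight. Every limit point is carried by absolutely continuous paths satisfying*
$$\Big|\dot\gamma+\tfrac{1+\kappa}2\nabla V(\gamma)\Big|\le\tfrac{1-\kappa}2|\nabla V(\gamma)|\quad\text{a.e.}$$
*In particular, $\frac d{dt}V(\gamma)\le-\kappa|\nabla V(\gamma)|^2$, so ripples of height $O(c)$ do not trap the process. If $\operatorname{osc}(V^\varepsilon-V)=o(c)$, then $X^\varepsilon$ satisfies the large deviation principle with the Freidlin–Wentzell action of $V$.*

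**Corollary 2.3.** *Fix $F,v\in\mathbb R^d$, and let $q^U_t$ be the transition density of $\dot Y=F-\nabla U(Y)+\sqrt2\,\dot W$. With $U$ ranging over the smooth functions satisfying $\operatorname{osc}U\le\lambda$,*
$$\lim_{t\to\infty}\frac1t\log\sup_Uq^U_t(0,tv)=-L^-(F,v),\qquad\lim_{t\to\infty}\frac1t\log\inf_Uq^U_t(0,tv)=-L^+(F,v).$$

The proof of (a) never estimates a derivative of the ripples. We use exponential weights, as in Davies [8], and powers $m$ of solutions, including negative powers, as in Moser [12]. Optimizing over $m>1$ gives $L^-$, and optimizing over $m<1$ gives $L^+$.

## 3. Variational formulas for the extremal Lagrangians

In this section $F$ and $v$ are fixed vectors. We have
$$L_K=\tfrac14\big(v\cdot K^{-1}v+F\cdot KF\big)-\tfrac12v\cdot F=\sup_\theta\big[\theta\cdot v-\theta\cdot K(\theta+F)\big].$$
Thus $L^\pm$ are continuous and nonnegative, and
$$\tfrac14|v|^2-\tfrac12v\cdot F\le L^-\le L^+\le\tfrac1{2\kappa}(|v|^2+|F|^2).\tag{3.1}$$
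A *laminate matrix* is a matrix $\mathrm{Id}-(1-k)\,n\otimes n$ with $|n|=1$ and $k\in[\kappa,1]$. For $m\ne0,1$ define
$$H_m(F,\theta)=\theta\cdot(\theta+F)+\frac{1-\kappa}{4(m-1)}\,|F+(2-m)\theta|^2,\qquad \ell_m(F,v)=\sup_\theta\,[\theta\cdot v-H_m(F,\theta)].$$

3.1. **The least cost.**

**Lemma 3.1.** *We have $L^-=\sup_{m>1}\ell_m$. The minimum defining $L^-$ is attained at a laminate matrix.*

*Proof.* We may assume $\kappa<1$. Put $\zeta=\theta+F$. Then
$$H_m=\frac{1+\kappa}2\,\theta\cdot\zeta+\frac{1-\kappa}4\Big(\frac{|\zeta|^2}{m-1}+(m-1)|\theta|^2\Big).$$
The elements of $\mathcal K$ are the matrices $\frac{1+\kappa}2\mathrm{Id}+\frac{1-\kappa}2R$, with $R$ symmetric of norm at most $1$. Any two distinct unit vectors are exchanged by a reflection. Hence
$$\inf_{m>1}H_m=\frac{1+\kappa}2\,\theta\cdot\zeta+\frac{1-\kappa}2|\theta||\zeta|=\max_{K\in\mathcal K}\theta\cdot K\zeta.\tag{3.2}$$
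This gives $\ell_m\le L^-$ for $m>1$.

Now let $K$ minimize $L_K$, and take $\theta=\frac12(K^{-1}v-F)$. Then $v=K(\theta+\zeta)$ and $L_K=\theta\cdot v-\theta\cdot K\zeta$. The derivative of $L_K$ in the direction $K'-K$ is $-\theta\cdot(K'-K)\zeta$. So $K$ attains the maximum in (3.2), and $L^-=\sup_{m>1}[\theta\cdot v-H_m]$. This proves the formula.

For the last claim it suffices to find a laminate matrix $K'$ that agrees with $K$ on $\theta$ and $\zeta$, since then $L_{K'}=L_K$. If both vectors are nonzero, equality in (3.2) forces $R$ to exchange $\theta/|\theta|$ and $\zeta/|\zeta|$. Replace $R$ by the reflection that exchanges them, or by $\mathrm{Id}$ if they coincide.

If one of the vectors vanishes, the other is $\pm F$. Put $w=(\mathrm{Id}-K)F$ and take $K'=\mathrm{Id}-w\otimes w/(w\cdot F)$, or $K'=\mathrm{Id}$ if $w=0$. This is a laminate matrix because $|w|^2\le(1-\kappa)\,w\cdot F$. □

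In particular $L^-$ is convex in $v$, so $J^-$ is lower semicontinuous. By (3.1),
$$J^-(\gamma)\ge\frac14\int_0^t|\dot\gamma_s|^2ds+\frac12\big(V(\gamma_t)-V(x_0)\big),\qquad t\le T.\tag{3.3}$$
Together with the lower bound on $V$, this shows that $J^-$ has compact sublevel sets. By (3.1), both $J^\pm$ are continuous on $H^1_{x_0}$ for the $H^1$ norm.

3.2. **The greatest cost.** Let $\mathcal M=\{2\rho/(1+\rho):0<|\rho|<\sqrt\kappa\}$. This is a subset of $(-\infty,0)\cup(0,1)$.

**Lemma 3.2.** *For $m\in\mathcal M$, the function $\ell_m$ is a quadratic polynomial in $(F,v)$. Formula (2.2) holds, and $L^+=\inf_{m\in\mathcal M}\ell_m$. The maximum defining $L^+$ is attained at a laminate matrix.*

*Proof.* The function $L_K$ is convex in each eigenvalue of $K$. So we may maximize over $K=\mathrm{Id}-(1-\kappa)\Pi$, with $\Pi$ an orthogonal projection. For these matrices,
$$L_K=\tfrac14|v-F|^2+\frac{1-\kappa}{4\kappa}\operatorname{tr}\big[\Pi\,(v\otimes v-\kappa F\otimes F)\big].$$
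The matrix $v\otimes v-\kappa F\otimes F$ has at most one positive eigenvalue. The largest value of the trace is therefore attained with $\Pi$ of rank at most one, and it equals $\frac12(|v|^2-\kappa|F|^2+D)$. This proves (2.2) and the last claim.

For $m=2\rho/(1+\rho)$ and $s=2\theta+F$,
$$4H_m=|s|^2-|F|^2-\frac{1-\kappa}{1-\rho^2}|s+\rho F|^2 .$$
The coefficient of $|s|^2$ is $(\kappa-\rho^2)/(1-\rho^2)$. Whenever it is positive, completing the square gives
$$\ell_m=\frac14\Big(A+(1-\kappa)\frac{A+2\rho B}{\kappa-\rho^2}\Big)-\frac B2.\tag{3.4}$$
With $A_\pm=A\pm2\sqrt\kappa B\ge0$ we have
$$\frac{A+2\rho B}{\kappa-\rho^2}=\frac1{2\sqrt\kappa}\Big(\frac{A_+}{\sqrt\kappa-\rho}+\frac{A_-}{\sqrt\kappa+\rho}\Big).$$
The infimum of this expression over $0<|\rho|<\sqrt\kappa$ is $(\sqrt{A_+}+\sqrt{A_-})^2/(4\kappa)=(A+D)/(2\kappa)$. Substituting in (3.4) gives the right side of (2.2). □

**Remark 3.3.** Formula (2.3) follows from the same computation. The exponents $m>1$ are $m=2/(1+r)$ with $|r|<1$, and (3.4) becomes
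$$\ell_m=\frac14\Big(A-(1-\kappa)\frac{Ar^2+2Br}{1-\kappa r^2}\Big)-\frac B2 .$$
Leave aside the trivial cases $\kappa=1$ and $A=0$. The derivative in $r$ has the sign of $-(B+Ar+\kappa Br^2)$. So the maximum over $[-1,1]$ is at $r=-2B/(A+D)$ if $A\ge(1+\kappa)|B|$, and at $r=-\operatorname{sgn}B$ otherwise.

## 4. Langevin dynamics and weighted norms

We write $\mathbb P_x$ and $\mathbb E_x$ for the diffusion with potential $V^\varepsilon$ started at $x$, and $p_t(x,y)$ for its transition density. Constants $C$ never depend on $\varepsilon$.

We first recall a standard result, see [14, Chapter 5] and [15].

**Theorem 4.1** (Grigor'yan, Saloff-Coste, Sturm)**.** *Let $\mu=e^{-\Psi}dx$, with $\Psi$ smooth, satisfy volume doubling and the scale-invariant Poincaré inequality on Euclidean balls of radius at most $4$. For $t\le1$, the heat kernel of $\Delta-\nabla\Psi\cdot\nabla$ with respect to $\mu$ lies between*
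$$\frac{e^{-C|x-y|^2/t}}{C\,\mu(B(x,\sqrt t))}\qquad\text{and}\qquad\frac{C\,e^{-|x-y|^2/(Ct)}}{\mu(B(x,\sqrt t))},$$
*where $C$ depends only on the doubling and Poincaré constants.*

Suppose that $|\nabla V|\le M$ and that (2.1) holds. The process $X_{ct}/c$ corresponds to $\Psi(y)=V^\varepsilon(cy)/c$, and $|\Psi(y)-\Psi(y')|\le M|y-y'|+\lambda$. Comparison with Lebesgue measure shows that the theorem applies uniformly in $\varepsilon$. The ratio of the weights at the two endpoints can be absorbed in the Gaussian factor. Convolving over time steps of length at most $1$ and scaling back, we get for all $t>0$
$$\frac{1}{C(ct)^{d/2}}\exp\Big[-\frac Cc\Big(\frac{|x-y|^2}t+t\Big)\Big]\le p_t(x,y)\le\frac C{(ct)^{d/2}}\exp\Big[-\frac1c\Big(\frac{|x-y|^2}{Ct}-Ct\Big)\Big].\tag{4.1}$$
By the strong Markov property at the exit time from $B(x,r)$,
$$\mathbb P_x\Big(\sup_{s\le t}|X_s-x|\ge r\Big)\le2\sup_{y,\,s\le t}\mathbb P_y\big(|X_s-y|\ge \tfrac r2\big)\le C\exp\Big[-\frac1c\Big(\frac{r^2}{Ct}-Ct\Big)\Big].\tag{4.2}$$
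These crude bounds will only be used over short times.

By the *periodic setting* we mean that $V$ and all $V^\varepsilon$ are periodic with a common period cube $Q$, of fixed side at least $4$. This is only a way to localize. Indeed, after adding a constant, $V^\varepsilon-V$ takes values in $[0,\lambda c]$. We may multiply both $V$ and $V^\varepsilon-V$ by a cutoff equal to $1$ on a given ball, and extend them periodically. This preserves (2.1) and the law of the process until it leaves the ball.

In the periodic setting, let $\Phi(t,x)$, $t\in[0,h]$, and $H(x,\theta)$ be smooth, periodic in $x$ and independent of $\varepsilon$. Put
$$\mathcal E(\Phi,H)=\exp\frac1c\Big(\Phi(h,X_h)-\Phi(0,X_0)-\int_0^h\big[\partial_t\Phi+H(\cdot,\nabla\Phi)\big](t,X_t)\,dt\Big).$$
We write $H_m(x,\theta)$ and $\ell_m(x,v)$ for $H_m(F(x),\theta)$ and $\ell_m(F(x),v)$. The next lemma is the key estimate.

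**Lemma 4.2.** *In the periodic setting, assume (2.1) and let $m\neq0,1$. Let $g>0$ be smooth and periodic, and put $f(x)=\mathbb E_x[g(X_h)\mathcal E(\Phi,H_m)]$. Then*
$$\int_Qf^m\,dx\le C\int_Qg^m\,dx\quad\text{if }m>1\text{ or }m<0,\qquad\int_Qf^m\,dx\ge\frac1C\int_Qg^m\,dx\quad\text{if }0<m<1,$$
*where $C$ does not depend on $c$, $V^\varepsilon$ or $g$.*

*Proof.* Let $\tau=\tanh(\lambda/2)$, so that $\tau^2=1-\kappa$ and $(1+\tau)/(1-\tau)=e^\lambda$. After adding a constant to $V^\varepsilon$, the function $U=(V^\varepsilon-V)/c$ satisfies
$$|1-e^U|\le\tau.\tag{4.3}$$
With $a=e^{-U}$, the generator is $\mathcal A=c\,a^{-1}\operatorname{div}(a\nabla\,\cdot)+F\cdot\nabla$.

Define $f_t$ as we defined $f$, but on the time interval $[t,h]$. Thus $f_0=f$ and $f_h=g$. By the Feynman–Kac formula, $f_t$ is smooth, positive and periodic, and $w=e^{\Phi/c}f_t$ solves
$$\partial_tw+\mathcal Aw=c^{-1}\big(\partial_t\Phi+H_m(\cdot,\nabla\Phi)\big)w.$$
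In terms of $\theta=\nabla\Phi$ and $G=c\nabla\log f_t$, this reads
$$-c\,a\,\partial_tf_t=c\operatorname{div}\big(af_t(\theta+G)\big)+af_t\big[(\theta+F)\cdot(\theta+G)-H_m\big].$$
Let $N(t)=\int_Qaf_t^m$ and $z=F+(2-m)\theta$. Multiplying by $f_t^{m-1}$ and integrating by parts, we find
$$-\frac cmN'=\int_Qaf_t^m\Big[z\cdot G-(m-1)|G|^2-\frac{\tau^2|z|^2}{4(m-1)}\Big].$$
The linear term is not controlled by the other two. However, once its weight $a$ is removed, it can be integrated by parts without differentiating $U$:
$$\int_Qaf_t^m\,e^Uz\cdot G=\frac cm\int_Qz\cdot\nabla f_t^m=-\frac cm\int_Qf_t^m\operatorname{div}z .$$
We subtract this identity and complete the square, obtaining
$$N'=\frac m{c(m-1)}\int_Qaf_t^m\Big[\Big|(m-1)G-\frac{1-e^U}2z\Big|^2+\frac{\tau^2-(1-e^U)^2}4|z|^2\Big]+\int_Qf_t^m\operatorname{div}z .$$
By (4.3), the bracket is nonnegative and the last integral has absolute value at most $2\|\operatorname{div}z\|_\infty N$. Hence $N'\ge-CN$ if $m/(m-1)>0$, and $N'\le CN$ otherwise. Gronwall's lemma and (4.3) finish the proof. □

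**Remark 4.3.** Cancelling the Gibbs weight in a test field is also the idea behind the dual formula for the Fisher information in [1, Remark 3.1]. Subtracting a null Lagrangian before making a pointwise estimate is the translation method of the theory of composites [13].

## 5. Large deviations under critical noise

In this section we prove Theorem 2.1. For a continuous path $\gamma$, define
$$S_*(\gamma)=\lim_{r\downarrow0}\varliminf_\varepsilon\big[-c\log\mathbb P(\|X^\varepsilon-\gamma\|<r)\big],$$
and define $S^*(\gamma)$ in the same way with $\varlimsup$. Both functionals are lower semicontinuous, and both are infinite if $\gamma_0\ne x_0$.

The first three lemmas concern an admissible sequence in the periodic setting.

**Lemma 5.1.** *Let $\mathcal H$ be a nonempty family of quadratic polynomials $H(x,\theta)$ in $\theta$, with smooth periodic coefficients. Suppose that for every $H\in\mathcal H$, every $h>0$ and every $\Phi$,*
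$$\varlimsup_\varepsilon\int_Q\mathbb E_x\,\mathcal E(\Phi,H)\,dx<\infty.\tag{5.1}$$
*Put $L(x,v)=\sup_{H,\theta}[\theta\cdot v-H(x,\theta)]$. If $S_*(\gamma)<\infty$, then $\gamma\in H^1_{x_0}$ and $S_*(\gamma)\ge\int_0^TL(\gamma,\dot\gamma)\,dt$.*

*Proof.* Take finitely many disjoint intervals $[a_j,b_j]\subset(0,T]$, so short that each $\gamma([a_j,b_j])$ has diameter at most $1$. Take $H^j\in\mathcal H$ and $\theta_j\in\mathbb R^d$, and set
$$\sigma_j=\theta_j\cdot(\gamma_{b_j}-\gamma_{a_j})-\int_{a_j}^{b_j}H^j(\gamma_t,\theta_j)\,dt .$$
Let $E_j$ be the event that $|X_t-\gamma_{a_j+t}|<r$ for all $t\le b_j-a_j$. Choose a periodic $\Phi$ equal to $\theta_j\cdot x$ near $\gamma([a_j,b_j])$. For small $r$ we have $\mathcal E(\Phi,H^j)\ge e^{(\sigma_j-Cr)/c}$ on $E_j$. So (5.1) gives
$$\int_{\mathbb R^d}\mathbb P_x(E_j)\,dx\le Ce^{(Cr-\sigma_j)/c}.$$

Let $\beta>0$ be smaller than every $a_j$ and every gap between the intervals. By (4.1), the conditional density of $X_{a_j}$ given the past up to time $a_j-\beta$ is at most $C(c\beta)^{-d/2}e^{C\beta/c}$. The Markov property yields
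$$\mathbb P(\|X^\varepsilon-\gamma\|<r)\le\prod_jC(c\beta)^{-d/2}e^{(C\beta+Cr-\sigma_j)/c}.$$
Letting $\varepsilon\to0$ and then $\beta,r\to0$, we get
$$S_*(\gamma)\ge\sum_j\sigma_j.\tag{5.2}$$

First use a single $H$, which satisfies $H\le C(1+|\theta|^2)$, and optimize over the $\theta_j$. This gives
$$\sum_j\frac{|\gamma_{b_j}-\gamma_{a_j}|^2}{b_j-a_j}\le4C(S_*(\gamma)+CT).$$
By continuity the bound extends to all fine partitions of $[0,T]$. Hence $\gamma\in H^1$.

Next, $L$ is the supremum of countably many of the continuous functions $\theta\cdot v-H(x,\theta)$, say $g_1,g_2,\dots$. Partition $[0,T]$ according to which of $g_1,\dots,g_N$ is largest at $(\gamma_t,\dot\gamma_t)$. Approximate the pieces in measure by finite unions of disjoint short intervals. Then (5.2) gives $S_*(\gamma)\ge\int_0^T\max_{i\le N}g_i(\gamma,\dot\gamma)\,dt$, and we conclude by monotone convergence. □

**Lemma 5.2.** *Let $\mathcal L$ be a family of continuous functions $\ell(x,v)$, periodic in $x$, whose infimum $L$ is continuous and satisfies $0\le L\le C(1+|v|^2)$. Suppose that for every $\ell\in\mathcal L$, every smooth curve $\xi\colon[0,h]\to\mathbb R^d$ and every smooth periodic $\varphi\ge0$ vanishing near $0$,*
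$$\varliminf_\varepsilon\int_Q\mathbb E_x\exp\frac1c\Big(\int_0^h\ell(X_t,\dot\xi_t)\,dt-\varphi(X_0-\xi_0)-\varphi(X_h-\xi_h)\Big)dx>0.\tag{5.3}$$
*Then $S^*(\gamma)\le\int_0^TL(\gamma,\dot\gamma)\,dt$ for every $\gamma\in H^1_{x_0}$.*

*Proof.* The functional $S^*$ is lower semicontinuous and the integral is continuous in $H^1$. So we may assume that $\gamma$ is smooth.

Fix $\eta>0$. By compactness there is a finite subfamily of $\mathcal L$ with the following property for all small $r\in(0,1)$. For each interval $I\subset[0,T]$ of length at most $r$, some member satisfies
$$\ell(x,\dot\gamma_t)\le L(\gamma_t,\dot\gamma_t)+\eta\qquad\text{for }t\in I,\ |x-\gamma_t|\le r.\tag{5.4}$$
Let $C_1$ bound $|\ell(x,\dot\gamma_t)|$ for all $x$, all $t$ and all members of the subfamily. Fix such an $r$. Using (4.2), choose $\delta=T/N\le r$ so small that, for small $\varepsilon$,
$$C_1\delta\le\tfrac12,\qquad\delta\|\dot\gamma\|\le\tfrac r4,\qquad\sup_x\mathbb P_x\Big(\sup_{s\le\delta}|X_s-x|\ge\tfrac r2\Big)\le e^{-1/c}.$$
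Let $0<\beta<\min(\delta,r/4)$, $h=\delta-\beta$ and $I_j=[j\delta+\beta,(j+1)\delta]$ for $0\le j<N$.

Fix $j$ and put $\xi_t=\gamma_{j\delta+\beta+t}$. Consider the event
$$E_j=\Big\{|X_0-\xi_0|<\beta,\quad|X_h-\xi_h|<\beta,\quad\sup_{t\le h}|X_t-\xi_t|<r\Big\}.$$
Apply (5.3) with $\ell$ as in (5.4) for $I_j$, with $Q$ centred at $\xi_0$, and with $\varphi=1$ at all points at distance at least $\beta$ from the period lattice. Outside $E_j$, either one of the two terms $\varphi$ equals $1$, or $X$ moves at least $r/2$ from its starting point. The complement of $E_j$ therefore contributes at most $2|Q|e^{-1/(2c)}$ to the integral. It follows that, for small $\varepsilon$,
$$\int_{\mathbb R^d}\mathbb P_x(E_j)\,dx\ge\exp\Big[-\frac1c\int_{I_j}\big(L(\gamma,\dot\gamma)+2\eta\big)dt\Big].$$

We now join these events across the gaps $[j\delta,j\delta+\beta]$. By (4.1), for small $\varepsilon$,
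$$p_\beta(x,y)\ge e^{-C\beta/c}\qquad\text{if }|x-\gamma_{j\delta}|<\beta,\ |y-\gamma_{j\delta+\beta}|<\beta,$$
with $C$ independent of $\beta$. By the Markov property, the probability that $E_j$ occurs on $I_j$ for every $j$ is at least
$$\exp\Big[-\frac1c\Big(\int_0^TL(\gamma,\dot\gamma)\,dt+2\eta T+CN\beta\Big)\Big].\tag{5.5}$$
On that event $\|X^\varepsilon-\gamma\|<r$, unless the process moves at least $r/2$ during a gap. By (4.2), this has probability negligible compared with (5.5) once $\beta$ is small. Let $\varepsilon$, $\beta$, $r$ and $\eta$ tend to zero, in this order. □

**Lemma 5.3.** *For $m>1$, the Hamiltonian $H_m$ satisfies (5.1). For $m\in\mathcal M$, the Lagrangian $\ell_m$ satisfies (5.3).*

*Proof.* The first claim follows from Lemma 4.2 with $g=1$ and Hölder's inequality.

For the second claim, note that both functions $\Phi(t,x)=\pm\varphi(x-\xi_t)$ satisfy
$$-\partial_t\Phi-H_m(x,\nabla\Phi)=\nabla\Phi\cdot\dot\xi_t-H_m(x,\nabla\Phi)\le\ell_m(x,\dot\xi_t).$$

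If $m<0$, take the minus sign and $g=1$. Let $B_0$ be a small ball on which $\varphi(\cdot-\xi_0)$ vanishes. On $B_0$, the function $f$ of Lemma 4.2 is at most the expectation in (5.3). Since $\int_{B_0}f^m\le C$, Jensen's inequality gives $\int_{B_0}f\ge1/C$.

If $0<m<1$, take the plus sign and $g=e^{-2\varphi(\cdot-\xi_h)/c}$. Now $f$ is at most the expectation in (5.3) everywhere. Since $g=1$ on a fixed ball, Lemma 4.2 gives $\int_Qf^m\ge1/C$. Hölder's inequality then gives $\int_Qf\ge1/C$. □

We now drop the periodicity.

**Lemma 5.4.** *For every admissible sequence, $J^-\le S_*\le S^*\le J^+$, and $X^\varepsilon$ is exponentially tight.*

*Proof.* The four quantities depend only on the potentials near the given path, so we may pass to the periodic setting. There the inequalities follow from Lemmas 5.1–5.3, together with Lemmas 3.1 and 3.2.

In the periodic setting, (4.2) shows that for every $r>0$
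$$\lim_{h\downarrow0}\varlimsup_\varepsilon c\log\mathbb P\Big(\sup_{|t-s|\le h}|X^\varepsilon_t-X^\varepsilon_s|\ge r\Big)=-\infty .$$
This gives exponential tightness by the Arzelà–Ascoli theorem. The inequality $S_*\ge J^-$ gives the upper bound of Theorem 2.1(a) on compact sets, by a finite covering. Exponential tightness extends it to closed sets [17, Lemma 1.2.18].

In general, make the potentials periodic without changing them on $B(0,R+1)$, where $R>|x_0|$. Apply the bound just proved to the closed set $\{\|\gamma\|\ge R\}$, and use (3.3) at the first time when $|\gamma_t|=R$. We get
$$\varlimsup_\varepsilon c\log\mathbb P(\|X^\varepsilon\|\ge R)\le-\frac{(R-|x_0|)^2}{4T}+C(1+R),$$
with $C$ independent of $R$. The right side tends to $-\infty$ as $R\to\infty$. Outside this event the original and the modified process coincide, so exponential tightness follows. □

It remains to construct extremal ripples. Let $u\colon\mathbb R\to[0,\lambda]$ be smooth and $1$-periodic, and write $\langle\cdot\rangle$ for the mean over a period. The Lifson–Jackson mobility [3] of $su$ is
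$$k(s)=\big(\langle e^{su}\rangle\langle e^{-su}\rangle\big)^{-1},\qquad s\in[0,1].$$
Clearly $k(0)=1$ and $k\le1$. A suitable multiple $b$ of $e^{su}$ satisfies $(b-1)^2\le1-\kappa$, that is, $b+\kappa/b\le2$. Averaging gives $k\ge\kappa$. Moreover $k(1)$ approaches $\kappa$ as $u$ approaches the step function that equals $0$ and $\lambda$ on the two halves of the period.

**Lemma 5.5.** *Let $n_1,\dots,n_N$ be unit vectors, and let $\chi_1,\dots,\chi_N\in C_c^\infty(\mathbb R^d;[0,1])$ have disjoint supports. Put*
$$V^\varepsilon(x)=V(x)+c\sum_i\chi_i(x)\,u\Big(\frac{n_i\cdot x}{c^2}\Big),\qquad K(x)=\mathrm{Id}-\sum_i\big(1-k(\chi_i(x))\big)\,n_i\otimes n_i .$$
*This sequence is admissible. The process $X^\varepsilon$ satisfies the large deviation principle with the good rate function equal to $J_K(\gamma)=\int_0^TL_{K(\gamma)}(F(\gamma),\dot\gamma)\,dt$ on $H^1_{x_0}$ and to $+\infty$ elsewhere.*

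This is a variant of the homogenization regime of [4, 5]. A proof is given in the appendix.

*Proof of Theorem 2.1.* (a) The bound for open sets follows from $S^*\le J^+$. The bound for closed sets follows from $S_*\ge J^-$ and exponential tightness, as in Lemma 5.4.

(b) By (a), the rate function of any admissible sequence lies between $J^-$ and $J^+$. If $\lambda=0$ these coincide and we are done, so let $\lambda>0$.

Fix $\eta>0$. By Lemma 3.1 and dominated convergence, there are finitely many matrices $K_i=\mathrm{Id}-(1-k_i)\,n_i\otimes n_i$, with $k_i\in(\kappa,1]$, such that
$$\int_0^T\min_iL_{K_i}(F(\gamma),\dot\gamma)\,dt\le J^-(\gamma)+\eta .$$
Choose $u$ with $k(1)\le\min_ik_i$, and then $s_i\in[0,1]$ with $k(s_i)=k_i$.

Take a set of times of full measure on which $\gamma$ is injective, and partition it according to the minimizing index. Choose compact subsets $T_i$ of the pieces so that the integral of $L^+(F(\gamma),\dot\gamma)$ outside $\bigcup_iT_i$ is at most $\eta$. The sets $\gamma(T_i)$ are compact and disjoint. So we can take $\chi_i$ as in Lemma 5.5 with $\chi_i=s_i$ on $\gamma(T_i)$. Then $J_K(\gamma)\le J^-(\gamma)+2\eta$.

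The same construction, with maxima and Lemma 3.2, gives a sequence with $J_K(\gamma)\ge J^+(\gamma)-2\eta$. In either construction, replace each $\chi_i$ by $s\chi_i$ and let $s$ decrease from $1$ to $0$. This moves $J_K(\gamma)$ continuously to $J_{\mathrm{Id}}(\gamma)$, so all intermediate values occur.

(c) For a closed set, apply (a) to potentials that attain the supremum up to a factor $2$.

Let $O$ be open and $\gamma\in O\cap H^1_{x_0}$. Since $d\ge2$, we can approximate $\gamma$ in $H^1_{x_0}$ by polygonal paths whose velocities are nonzero and pairwise nonparallel. Such paths are injective outside a finite set of times. By (b) and the continuity of $J^-$ in $H^1$, we get $\varliminf_\varepsilon c\log\overline{\mathbb P}^\varepsilon(O)\ge-J^-(\gamma)$. □

*Proof of Corollary 2.2.* Tightness follows from Lemma 5.4. Since $J^-$ has compact sublevel sets, part (a) shows that every limit point is carried by $\{J^-=0\}$. Now $L^-(F,v)=0$ means that $v=KF$ for some $K\in\mathcal K$, and then $|v-\frac{1+\kappa}2F|\le\frac{1-\kappa}2|F|$.

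If $\operatorname{osc}(V^\varepsilon-V)=o(c)$, then Lemma 5.4 applies for every $\lambda>0$. Letting $\lambda\downarrow0$ gives $S_*=S^*=J_{\mathrm{Id}}$, which is the Freidlin–Wentzell action. □

*Proof of Corollary 2.3.* Take any sequence of times $t\to\infty$ and any corresponding potentials $U$. Put $c=1/t$ and $X_s=cY_{s/c}$. This is an admissible sequence for $V(x)=-F\cdot x$, $x_\varepsilon=0$ and $T=1$, and every such sequence arises in this way. Moreover $p_1(0,v)=t^dq_t^U(0,tv)$.

Write $p_1(0,v)=\mathbb E_0\,p_\beta(X_{1-\beta},v)$. By (4.1), for small $c$,
$$p_1(0,v)\ge e^{-C\beta/c}\,\mathbb P_0\big(|X_{1-\beta}-(1-\beta)v|<\beta\big),$$
$$p_1(0,v)\le C(c\beta)^{-d/2}e^{C\beta/c}\Big[\mathbb P_0\big(|X_{1-\beta}-v|\le\beta^{1/4}\big)+e^{-1/(Cc\sqrt\beta)}\Big].$$
Apply Theorem 2.1(a) and let $\beta\to0$, using the compactness of the sublevel sets of $J^-$. Every limit point of $-c\log p_1(0,v)$ then lies between $\inf\{J^-(\gamma):\gamma_1=v\}$ and the value of $J^+$ on the path $s\mapsto sv$. The first number equals $L^-(F,v)$ by Jensen's inequality, and the second equals $L^+(F,v)$.

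For optimality, let $K_0$ be a laminate matrix with $k>\kappa$; the case $\lambda=0$ is already settled. Use Lemma 5.5 with $K(x)=K_0$ on a ball so large that, by (3.3), leaving it costs more than $L_{K_0}(F,v)$. The same argument with $J_K$ in place of $J^\pm$ gives $-c\log p_1(0,v)\to L_{K_0}(F,v)$. By Lemmas 3.1 and 3.2, these values come arbitrarily close to both $L^-(F,v)$ and $L^+(F,v)$. □

## Appendix. Layered potentials

We use a perturbed test function, as in Evans [18].

*Proof of Lemma 5.5.* Admissibility is clear, and exponential tightness follows from Lemma 5.4. So it suffices to prove $S_*=S^*=J_K$. We may work in the periodic setting, with a cube containing the supports of all the $\chi_i$ in its interior.

Let $H(x,\theta)=\theta\cdot K(x)(\theta+F(x))$. Its Legendre transform is $\ell(x,v)=L_{K(x)}(F(x),v)$. We claim that for every $\Phi$
$$C^{-1}\le\mathbb E_x\,\mathcal E(\Phi,H)\le C\qquad\text{for all }x.\tag{A.1}$$
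The upper bound gives (5.1). The lower bound, with $\Phi=-\varphi(x-\xi_t)$ and $x$ near $\xi_0$, gives (5.3), as in the proof of Lemma 5.3. Lemmas 5.1 and 5.2 then yield the result.

To prove (A.1), work near the support of one $\chi_i$. Write $n=n_i$, $s=\chi_i(x)$ and $\theta=\nabla\Phi(t,x)$, and let $\omega(y)=e^{su(y)}/\langle e^{su}\rangle$. Define functions $w_1,w_2$ of $(t,x,y)$, periodic in $y$ and vanishing at $y=0$, by
$$\partial_yw_1=(\theta\cdot n)(\omega-1),\qquad P=\theta+n\,\partial_yw_1,\qquad e^{su}\partial_y\big(e^{-su}\partial_yw_2\big)=H(x,\theta)-P\cdot(P+F).$$
Both $\omega$ and $\omega^2$ have mean $k(s)$ under the probability measure proportional to $e^{-su}dy$. Hence $P\cdot(P+F)$ has mean $H(x,\theta)$, and the last equation is solvable. The functions $w_1,w_2$ are smooth and vanish where $\chi_i=0$, so the definitions for different $i$ fit together.

Put $\Phi^\varepsilon=\Phi+c^2w_1+c^3w_2$, evaluated at $y=n\cdot x/c^2$. Uniformly in $(t,x)$,
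$$\nabla\Phi^\varepsilon=P+c\,n\,\partial_yw_2+O(c^2),\qquad c\Delta\Phi^\varepsilon=c^{-1}\partial_y^2w_1+\partial_y^2w_2+O(c),$$
$$\nabla V^\varepsilon=-F+c^{-1}su'\,n+O(c).$$
Since $\partial_y^2w_1=su'\,n\cdot P$, the terms of order $c^{-1}$ cancel in the following expression, and the equation for $w_2$ gives
$$\partial_t\Phi^\varepsilon+c\Delta\Phi^\varepsilon-\nabla V^\varepsilon\cdot\nabla\Phi^\varepsilon+|\nabla\Phi^\varepsilon|^2=\partial_t\Phi+H(x,\nabla\Phi)+O(c).$$
Call the left side $\Gamma^\varepsilon$. By Itô's formula and the boundedness of $\nabla\Phi^\varepsilon$,
$$\exp\frac1c\Big(\Phi^\varepsilon(t,X_t)-\Phi^\varepsilon(0,X_0)-\int_0^t\Gamma^\varepsilon(r,X_r)\,dr\Big)$$
is a martingale with mean one. At $t=h$, its ratio to $\mathcal E(\Phi,H)$ lies between two positive constants. This proves (A.1). □
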